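# Factor rotation induced by integral dimension reduction in generalized linear latent variable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exploratory factor models, the likelihood determines the loadings only up to a rotation. The Dimension Reduction Method (DRM) of Bianconcini, Cagnone and Rizopoulos approximates the likelihood by integrals over at most $s$ coordinates, and this approximation is not rotation invariant. We determine which rotation its maximizer selects, for binary data with growing numbers of individuals and items. Suppose that each item measures a single factor. The univariate DRM ($s=1$) recovers this simple structure without identification constraints, penalties or a rotation step, provided that $h^{-2/3}$ is convex for the information function $h$ of each subscale. This condition is sharp. The more accurate approximations lose this property. For every $s\ge2$, including full adaptive quadrature, and with five or more nodes, the estimator generically stays bounded away from the simple structure.

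## 1 Introduction

Exploratory factor analysis is used to find out which items of a test measure which construct. For binary items, it is commonly based on a Generalized Linear Latent Variable Model (GLLVM). The responses $y_l\in\{0,1\}^p$ of independent individuals $l=1,\dots,n$ depend on $q\ge2$ latent variables $b_l\sim N(0,I)$ through

$$
g(y_l\mid b_l;\theta)=\exp\sum_{j=1}^p\{y_{lj}\eta_{lj}-\kappa(\eta_{lj})\},\qquad \eta_{lj}=\alpha_{0j}+\alpha_j^Tb_l,\qquad \kappa(\eta)=\log(1+e^\eta).
$$

The parameter $\theta$ collects the intercepts and loadings $\theta_j=(\alpha_{0j},\alpha_j)$ of the $p$ items. For an orthogonal matrix $R$, let $\theta R$ be the parameter with the same intercepts and with loadings $R^T\alpha_j$. The marginal probability $f(y_l;\theta)$ of a response pattern is the same at $\theta$ and at $\theta R$. A rotation is therefore chosen after the fit, with a criterion such as varimax (Kaiser, 1958; Rohe and Zeng, 2023). The aim is a *simple structure*, in which each item loads on one factor only.

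The integral defining $f$ has to be approximated. The standard choices are the Laplace approximation (Huber et al., 2004) and the Adaptive Gauss–Hermite (AGH) quadrature (Schilling and Bock, 2005). Bianconcini, Cagnone and Rizopoulos (2015) introduced the Dimension Reduction Method (DRM), which combines integrals of dimension at most $s$ and lies between Laplace ($s=0$) and AGH ($s=q$). They applied it to confirmatory models, where the rotation is fixed in advance. The cuts used by the DRM follow the coordinate axes, so in an exploratory model the approximate likelihood prefers some rotations to others. It is natural to ask which ones.

We are not aware of earlier work on this question. The error of adaptive quadrature was studied by Jin and Andersson (2020) and Bilodeau et al. (2024), and the effect of approximation errors on inference in identified models by Ogden (2017). Chen et al. (2019) and Cui and Xu (2026) developed asymptotic theory for the joint and the marginal likelihood, in which the rotation is left free or fixed by constraints. Closest in spirit are Rolínek et al. (2019) and Reizinger et al. (2022), who showed that the diagonal covariance of a variational autoencoder favors particular latent axes. That mechanism is absent here. The DRM uses the full posterior curvature and is asymptotically exact, so its preference comes from derivatives of order three and higher.

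In this paper we identify the selected rotation for every $s$ and every number $n_q$ of nodes, with all item parameters estimated. Under simple structure we obtain a dichotomy. The rule with $s=1$ finds the simple structure under a sharp convexity condition, while the rules with $s\ge2$ and $n_q\geq5$ generically miss it.

Section 2 recalls the DRM and defines the rotation criterion that it induces. Section 3 states the asymptotic results, Section 4 gives an exact inequality for tests of any length, and Section 5 concludes. The results of Section 3 are proved in the appendices.

## 2 The DRM in exploratory models

### 2.1 The approximate likelihood

Let $L_l(b;\theta)=\log g(y_l\mid b;\theta)-|b|^2/2$. Denote its mode by $\hat b_l$, and put $\hat\Sigma_l=\{-\nabla^2L_l(\hat b_l)\}^{-1}$. Let $\hat C_l=\operatorname{chol}(\hat\Sigma_l)$ be the lower triangular Cholesky factor, and set

$$
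\nu_l(z)=L_l(\hat b_l+\hat C_lz)-L_l(\hat b_l)+|z|^2/2 .
$$

We write $\mathcal E$ for expectation with respect to $z\sim N(0,I)$, and $\mathcal G$ for the corresponding Gauss–Hermite rule with $n_q$ nodes in each coordinate. In one dimension, $\mathcal G$ is symmetric, has positive weights, is exact up to degree $2n_q-1$, and satisfies

$$
(\mathcal G-\mathcal E)[z^{2n_q}]=-n_q!\,. \tag{1}
$$

Let $z_S$ be $z$ with the coordinates outside $S$ set to zero. For $s<q$ define

$$
\mathcal D[\varphi]=\sum_{i=0}^s(-1)^{s-i}\binom{q-i-1}{s-i}\sum_{|S|=i}\mathcal G[\varphi(z_S)],
$$

and for $s=q$ put $\mathcal D=\mathcal G$. The rule $\mathcal D$ agrees with $\mathcal G$ on monomials in at most $s$ variables and vanishes on all other monomials (Xu and Rahman, 2004). The DRM approximation is

$$
\tilde f(y_l;\theta)=(\det\hat\Sigma_l)^{1/2}e^{L_l(\hat b_l)}\rho_l(\theta),\qquad \rho_l(\theta)=\mathcal D[e^{\nu_l}]. \tag{2}
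$$

Let $\tilde\ell(\theta)=\sum_l\log\tilde f(y_l;\theta)$, with value $-\infty$ if some $\rho_l\le0$. The estimator $\hat\theta$ is any maximizer of $\tilde\ell$ over the rotation invariant set $\Theta=\{\theta:\max_j|\theta_j|\le B\}$.

Taking uncorrelated latent variables loses nothing. Products of lower triangular matrices are lower triangular. Hence a model with $p\times q$ loading matrix $A$ and latent covariance $\Psi$ has exactly the same DRM likelihood as the model with loading matrix $A\operatorname{chol}(\Psi)$ and latent covariance $I$.

### 2.2 The induced rotation criterion

Since $L_l(b;\theta R)=L_l(Rb;\theta)$, a rotation changes only the factor $\rho_l$ in (2). To describe the change, let $\mu$ be a distribution of item parameters, and put

$$
\Phi_\mu(b)=\int\kappa(\alpha_0+\alpha^Tb)\,d\mu,\qquad H=\nabla^2\Phi_\mu(b),\qquad F=F(H,R)=R\operatorname{chol}(R^TH^{-1}R).
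$$

The columns of $F$ are the directions of the cuts, and $FF^T=H^{-1}$. Define polynomials $P_m$ by the formal expansion

$$
\exp\Big\{-\sum_{m\ge3}\frac{\varepsilon^{m-2}}{m!}\nabla^m\Phi_\mu(b)[Fz,\dots,Fz]\Big\}=\sum_{m\ge0}\varepsilon^mP_m(z). \tag{3}
$$

The polynomial $P_m$ has degree at most $3m$ and the parity of $m$. Its mean $\mathcal E[P_m]$ does not depend on $R$, because $Fz\sim N(0,H^{-1})$. Let

$$
r=\lceil\min(s+1,n_q)/3\rceil\ \text{ if }s<q,\qquad r=\lceil n_q/3\rceil\ \text{ if }s=q .
$$

Call a monomial *even* if all its exponents are even. Both $\mathcal D$ and $\mathcal E$ vanish on all other monomials. An even monomial of degree at most $6(r-1)$ contains at most $s$ variables and has exponents below $2n_q$. Therefore

$$
\mathcal D[P_m]=\mathcal E[P_m]\quad\text{if } m<2r \text{ or } m\text{ is odd}. \tag{4}
$$

The first term that can depend on $R$ gives the criterion

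$$
\Delta(\mu,b,R)=(\mathcal D-\mathcal E)[P_{2r}],\qquad Q(R)=E\,\Delta(\mu,b,R),\quad b\sim N(0,I).
$$

## 3 Statistical properties of the DRM-based estimators

We keep $q,s,n_q$ and $B$ fixed, and denote the true parameter by $\theta^0$. We use the distances $d(\theta,\theta')=\max_j|\theta_j-\theta_j'|$ and $\|\theta-\theta'\|=(p^{-1}\sum_j|\theta_j-\theta'_j|^2)^{1/2}$. Our assumptions are the following.

**(A1)** $p\to\infty$ and $p\le n\le p^K$ for some constant $K$.

**(A2)** $\max_j|\theta_j^0|\le B-1$, and the empirical distribution $\mu_p$ of the $\theta^0_j$ converges weakly to a distribution $\mu$ for which $\int\alpha\alpha^Td\mu$ is nonsingular.

### 3.1 Arbitrary loadings

Let $\hat R$ minimize $d(\hat\theta,\theta^0R)$ over orthogonal $R$, and let $\delta$ be the minimum. Thus $\delta$ is the error that would remain if $\hat\theta$ were rotated by an oracle who knows $\theta^0$.

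**Proposition 1 (Consistency up to rotation).** *Under (A1) and (A2), $\delta\le p^{-1/5}$ with probability tending to one.*

The exponent has not been optimized, since any polynomial rate suffices below.

**Theorem 1 (The selected rotation).** *Assume (A1) and (A2). Both for $\vartheta=\theta^0$ and for $\vartheta=\hat\theta\hat R^T$,*

$$
\sup_{R,R'}\Big|\frac{p^r}{n}\{\tilde\ell(\vartheta R)-\tilde\ell(\vartheta R')\}-\{Q(R)-Q(R')\}\Big|\to0
$$

*in probability. Consequently, the distance from $\hat R$ to the set of maximizers of $Q$ tends to zero in probability.*

The proofs are in Appendices A and B. The theorem does not require $n/p^r$ to be large. However small the approximation error is, nothing else in the likelihood depends on the rotation.

### 3.2 Loadings with simple structure

We now add a third assumption.

**(A3)** There is a fixed nonsingular matrix $W$, with unit rows $w_1^T,\dots,w_q^T$, such that $\alpha_j^0=a_jw_{k(j)}$ for some scalar $a_j$ and index $k(j)$.

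Item $j$ then measures only component $k(j)$ of the factor vector $\xi=Wb$, whose correlation matrix is $\Psi=WW^T$. Let $A$ be the $p\times q$ matrix with $a_j$ in position $(j,k(j))$ and zeros elsewhere.

For each signed permutation matrix $\Pi$, there is one orthogonal $R$ with $WR=\Pi\operatorname{chol}(\Pi^T\Psi\Pi)$. Let $\mathcal S$ be the set of these $2^qq!$ rotations. For $R\in\mathcal S$, the loading matrix of $\theta^0R$ is $A\Pi\operatorname{chol}(\Pi^T\Psi\Pi)$. With uncorrelated factors this is $A$, up to the order and signs of its columns. In general it is the confirmatory model, written with identity covariance as in Section 2.1.

The information function of the $k$-th subscale is

$$
h_k(x)=\lim_{p\to\infty}\frac1p\sum_{j:\,k(j)=k}a_j^2\,\kappa''(\alpha^0_{0j}+a_jx).
$$

By (A2), it is positive and real analytic, and it tends to zero as $x\to\pm\infty$.

**Theorem 2 (Recovery for $s=1$).** *Assume (A1)–(A3), $s=1$ and $n_q\ge4$. If $h_k^{-2/3}$ is convex for every $k$, then $\mathcal S$ is the set of maximizers of $Q$. Moreover, there is a constant $C$ such that, with probability tending to one,*

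$$
\min_{R\in\mathcal S}d(\hat\theta,\theta^0R)\le C(\delta+p^{-1}).
$$

Thus the unrotated output of the univariate DRM estimates every loading of the simple structure. Up to a constant factor and a term of order $1/p$, it is as accurate as its best oracle rotation.

The condition holds whenever the standard error of measurement $h_k^{-1/2}$ is a convex curve. It also holds when the items of each subscale share a common loading and their intercepts have a log-concave limiting density. In that case $h_k$ is a convolution of log-concave functions, so it is log-concave (Prékopa, 1973).

We say that the estimator *misses the simple structure* if, for some $c>0$, we have $\min_{R\in\mathcal S}\|\hat\theta-\theta^0R\|\ge c$ with probability tending to one. By (A2), $\|\theta^0\hat R-\theta^0R\|$ is at least a constant times $|\hat R-R|$. Proposition 1 and Theorem 1 therefore show that the estimator misses the simple structure whenever no element of $\mathcal S$ maximizes $Q$.

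In the next two results, the means and scales of the factors are absorbed into the item parameters, and $B$ is taken large enough for (A2).

**Proposition 2 (Sharpness).** *Let $s=1$ and $n_q\ge4$. Consider a subscale with information function $h$ such that $h^{-2/3}$ is not convex. There are $q$, $x_0$ and $\sigma>0$ such that, for a test made of $q$ copies of this subscale measuring independent $N(x_0,\sigma^2)$ factors, the estimator misses the simple structure.*

Convexity of $h^{-2/3}$ is thus necessary and sufficient for a subscale to be recovered for every number of factors and every normal population.

To treat $s\ge2$, we give the factors a mean $\tau\in\mathbb R^q$, that is, we replace $\alpha^0_{0j}$ by $\alpha^0_{0j}+a_j\tau_{k(j)}$. This translates each $h_k$. It changes neither $\mathcal S$ nor the convexity condition of Theorem 2.

**Theorem 3 (Failure for $s\ge2$).** *Assume (A1)–(A3), $2\le s\le q$ and $n_q\ge5$. For every $\tau$ outside a closed set of Lebesgue measure zero, no element of $\mathcal S$ is a local maximizer of $Q$, and the estimator misses the simple structure.*

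*If $s=q$ and $n_q$ is a multiple of three, this holds for every $\tau$, and $\mathcal S$ is the set of global minimizers of $Q$.*

Theorem 2 and Proposition 2 are proved in Appendix C, and Theorem 3 in Appendix D.

## 4 A finite sample result

The preference of the univariate DRM for simple structure has an exact counterpart, valid for every $p$. Let each loading vector of $\theta$ have at most one nonzero entry, and fix a response pattern $y$. Then $\hat\Sigma$ is diagonal and $\nu(z)=\sum_i\nu^{(i)}(z_i)$, with $\nu^{(i)}(0)=0$. Put

$$
\Lambda_i(x)=\mathcal G\big[\exp\{\nu^{(i)}(xz)/x^2\}\big],\qquad 0<x\le1 .
$$

This is the ratio of the AGH to the Laplace approximation when the integrand of factor $i$ is raised to the power $x^{-2}$.

**Proposition 3.** *Let $s=1$. If $\Lambda_i(x)\le\Lambda_i(1)$ for all $i$ and all $0<x\le1$, then $\tilde f(y;\theta R)\le\tilde f(y;\theta)$ for every orthogonal $R$.*

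*Proof.* The rotation replaces $\nu(z)$ by $\nu(Vz)$, where $V=\hat\Sigma^{-1/2}R\operatorname{chol}(R^T\hat\Sigma R)$ is orthogonal. For each $k$, apply Jensen's inequality with the weights $V_{ik}^2$, omitting zero weights. This gives

$$
\rho(\theta R)=1-q+\sum_k\mathcal G\Big[\exp\sum_i\nu^{(i)}(V_{ik}z)\Big]\le1-q+\sum_{i,k}V_{ik}^2\Lambda_i(|V_{ik}|).
$$

The right side is at most $1-q+\sum_i\Lambda_i(1)=\rho(\theta)$. ∎

The choice of weights is borrowed from Ball's (1986) bound for sections of the cube. The hypothesis involves only one-dimensional quadratures, so it can be checked on a fitted model.

## 5 Conclusions

In an exploratory GLLVM, the error of the DRM acts as a rotation criterion. For $s=1$ it identifies the simple structure under a sharp condition on the information functions. For $s\ge2$ and $n_q\ge5$ it generically selects other rotations.

Two practical consequences follow. First, unconstrained fits with $s=1$ and $s=2$ can remain far apart although both are consistent up to rotation. They should be aligned before $s$ is chosen by the stability of the estimates. Second, parameters that define the same distribution can differ in approximate log-likelihood by an amount of order $n/p^r$. For $s=1$, and for $s=2<q$, this order is $n/p$ however many nodes are used.

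The asymptotic results concern the global maximizer, with $q$ fixed. They do not say how quickly an optimizer finds the selected rotation, or how long a test must be for the limit to be accurate. Theorem 3 leaves open the case $n_q\le4$ and the exceptional values of $\tau$.

## Appendix A: Proof of Proposition 1

Throughout, $c$ denotes positive constants that do not depend on $n$ or $p$. In Appendices A and B, bounds on random quantities hold with probability tending to one, simultaneously in $l$ and $j$. We write $\tilde O(v)$ for a quantity bounded by $v\exp(c\sqrt{\log p})$. We write $\Phi_\theta$ for $\Phi_\mu$ when $\mu$ is the empirical distribution of the $\theta_j$.

By (A1), $\max_l|b_l|\le c\sqrt{\log p}$. The sample mean and covariance of the $b_l$ are $0$ and $I$ up to $\tilde O(p^{-1/2})$. Put $e_{lj}=y_{lj}-\kappa'(\eta^0_{lj})$. Hoeffding's inequality, conditionally on the $b_l$, gives

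$$
p^{-1}\sum_je_{lj}\alpha_j^0=\tilde O(p^{-1/2}),\qquad n^{-1}\sum_le_{lj}(1,b_l)=\tilde O(p^{-1/2}). \tag{5}
$$

The derivatives of $\kappa$ of every positive order are bounded, and $\kappa''(\eta)\ge e^{-|\eta|}/4$. By (A2),

$$
\nabla^2\Phi_{\theta^0}(b)\succeq c^{-1}e^{-B|b|}I. \tag{6}
$$

**Lemma 1.** *Let $p^{-1/2}\le\gamma\le p^{-1/5}$. Let $\theta\in\Theta$, a vector $m=\tilde O(1)$ and an invertible matrix $M=\tilde O(1)$ be given, possibly depending on the data. Put $\theta'_j=(\alpha_{0j}+\alpha_j^Tm,\,M^T\alpha_j)$, and suppose that $\|\theta'-\theta^0\|=\tilde O(\gamma)$. Then $\beta_l=M^{-1}\{\hat b_l(\theta)-m\}$ equals $b_l+\tilde O(\gamma)$, and*

$$
\log\tilde f(y_l;\theta)=\max_bL_l(b;\theta)+\log|\det M|-\tfrac12\log\det\{p\nabla^2\Phi_{\theta^0}(b_l)\}+\tilde O(\gamma).
$$

*Proof.* The point $\beta_l$ maximizes the concave function

$$
b\mapsto p^{-1}\log g(y_l\mid b;\theta')-|m+Mb|^2/(2p).
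$$

On the unit ball around $b_l$, its first two derivatives differ by $\tilde O(\gamma)$ from those of $p^{-1}\log g(y_l\mid b;\theta^0)$. By (5), its gradient at $b_l$ is $\tilde O(\gamma)$. By (6), its curvature on the ball is at least $\exp(-c\sqrt{\log p})$. Hence $\beta_l=b_l+\tilde O(\gamma)$, and

$$
M^T(p\hat\Sigma_l)^{-1}M=\nabla^2\Phi_{\theta^0}(b_l)+\tilde O(\gamma).
$$

This gives the determinant in (2), and shows that $\hat C_l=\tilde O(p^{-1/2})$. The third derivatives of $L_l$ are $O(p)$, so $\nu_l=\tilde O(p^{-1/2})$ at the finitely many nodes. Thus $\rho_l=1+\tilde O(p^{-1/2})$. ∎

*Step 1: the fitted probabilities.* For every $\theta$ we have $\hat\Sigma_l\preceq I$ and $\nu_l(z)\le|z|^2/2$, so that $\tilde f(y_l;\theta)\le ce^{L_l(\hat b_l)}$. At $\theta^0$, Lemma 1 gives $\log\tilde f(y_l;\theta^0)\ge\log g(y_l\mid b_l;\theta^0)-c\log p$. Write $\hat b_l=\hat b_l(\hat\theta)$. Since $\tilde\ell(\hat\theta)\ge\tilde\ell(\theta^0)$,

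$$
\sum_l\log\frac{g(y_l\mid\hat b_l;\hat\theta)}{g(y_l\mid b_l;\theta^0)}\ge\frac12\sum_l|\hat b_l|^2-cn\log p. \tag{7}
$$

We bound the left side by the usual covering argument for likelihood ratios (see Wong and Shen, 1995). The equation of the mode gives $|\hat b_l|\le Bp$. Consider all choices of $\theta\in\Theta$ and of $n$ latent vectors of norm at most $Bp$. This set has dimension at most $cn$. It therefore has a net of at most $e^{cn\log p}$ points that approximates all linear predictors within $1/p$.

Fix a point of the net, with success probabilities $\pi_{lj}$. Given the $b_l$, the square root of its likelihood ratio has mean

$$
\prod_{l,j}\Big\{\sqrt{\pi_{lj}\pi^0_{lj}}+\sqrt{(1-\pi_{lj})(1-\pi^0_{lj})}\Big\}\le\exp\Big\{-\frac12\sum_{l,j}(\pi_{lj}-\pi_{lj}^0)^2\Big\}.
$$

By Markov's inequality and a union bound, the log-likelihood ratio is at most $-\sum(\pi_{lj}-\pi^0_{lj})^2+cn\log p$ throughout the net. Passing to an arbitrary point changes both sides by $O(n)$. With (7), we obtain

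$$
\sum_l\Big\{\sum_j(\hat\pi_{lj}-\pi^0_{lj})^2+\tfrac12|\hat b_l|^2\Big\}\le cn\log p. \tag{8}
$$

*Step 2: recovery up to an affine map.* Fix small balls around the $q+1$ vertices of a nondegenerate simplex in $\mathbb R^q$. Each ball contains at least $n/c$ of the $b_l$. So we can select from each ball one individual whose term in (8) is at most $c\log p$.

For these individuals, $\eta^0_{lj}$ is bounded and $|\hat\eta_{lj}|\le c\sqrt{\log p}$. For bounded $\eta^0$ we have $|\eta-\eta^0|\le c(1+|\eta|)|\kappa'(\eta)-\kappa'(\eta^0)|$. Hence $\sum_j(\hat\eta_{lj}-\eta^0_{lj})^2\le c\log^2p$ for each selected individual.

Let $b\mapsto m+Mb$ be the affine map that sends the selected $b_l$ to the corresponding $\hat b_l$. Then $m$ and $M$ are $\tilde O(1)$. Define $\theta'$ from $\hat\theta$ as in Lemma 1. The selected individuals satisfy $(\theta'_j-\theta^0_j)^T(1,b_l)=\hat\eta_{lj}-\eta^0_{lj}$, and their vectors $(1,b_l)$ form a matrix with bounded inverse. It follows that $\|\theta'-\theta^0\|=\tilde O(p^{-1/2})$. By (A2), the vectors $M^T\hat\alpha_j$ then span $\mathbb R^q$, so $M$ is invertible. Lemma 1 gives $\beta_l=M^{-1}(\hat b_l-m)=b_l+\tilde O(p^{-1/2})$.

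*Step 3: the map is nearly orthogonal.* Put $\epsilon=p^{-2/9}$ and $J=\{j:|\theta'_j-\theta^0_j|>\epsilon\}$. Obtain $\theta''$ from $\theta'$ by replacing $\theta'_j$ with $\theta_j^0$ for $j\in J$. Then $\theta''\in\Theta$.

Consider the contribution of item $j$ to $n^{-1}\sum_l\log g(y_l\mid\beta_l;\theta)$. It is concave in $\theta_j$, and by (5) its gradient at $\theta^0_j$ is $\tilde O(p^{-1/2})=o(\epsilon)$. The individuals with $|b_l|\le1$ give it curvature at least $1/c$ on $|\theta_j|\le B$. Each replacement therefore increases it by at least $\epsilon^2/c$.

Apply Lemma 1 to $\hat\theta$ with $(m,M)$, and to $\theta''$ with $(0,I)$. Using $\max_bL_l(b;\theta'')\ge L_l(\beta_l;\theta'')$ and the sample moments of the $b_l$, we get

$$
0\le\frac{\tilde\ell(\hat\theta)-\tilde\ell(\theta'')}{n}\le-\frac{|J|\epsilon^2}{c}-\Big\{\frac{|m|^2+\operatorname{tr}MM^T-q}{2}-\log|\det M|\Big\}+\tilde O(p^{-1/2}).
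$$

The term in braces is at least $\frac12|m|^2+\frac12\sum_k(\sigma_k-1)^2$, where the $\sigma_k$ are the singular values of $M$. Since $\epsilon^2=p^{-4/9}$, the set $J$ is empty. Also $|m|+|M-U|=\tilde O(p^{-1/4})$ for some orthogonal $U$. Thus $\delta\le d(\hat\theta U,\theta^0)\le\epsilon+\tilde O(p^{-1/4})\le p^{-1/5}$. ∎

## Appendix B: Proof of Theorem 1

For either choice of $\vartheta$, we have $d(\vartheta,\theta^0)\le\delta\le p^{-1/5}$. Write $\hat b_l=\hat b_l(\vartheta)$. By Lemma 1, $\hat b_l=b_l+\tilde O(p^{-1/5})$. Let $\omega_l$ denote quantities of the form $e^{c(1+|b_l|)}$. They satisfy $\max_l\omega_l=\tilde O(1)$ and $n^{-1}\sum_l\omega_l\le c$.

Put $H_l=\nabla^2\Phi_\vartheta(\hat b_l)+I/p$. Bound (6) also holds for $\vartheta$, so $|H_l^{-1}|\le\omega_l$. The matrix $F(H,R)$ and each of its derivatives are bounded by a constant times a power of $|H|+|H^{-1}|$. At $H_l$ they are therefore $O(\omega_l)$.

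At the parameter $\vartheta R$, Taylor's formula with $F=F(H_l,R)$ and $\varepsilon=p^{-1/2}$ gives

$$
\nu_l(z)=-\frac\varepsilon2\int_0^1(1-x)^2\,\nabla^3\Phi_\vartheta(\hat b_l+x\varepsilon Fz)[Fz,Fz,Fz]\,dx .
$$

Treat $\varepsilon\in[0,p^{-1/2}]$ as a free variable in this expression. At the nodes, $\nu_l=o(1)$ uniformly, and its derivatives of any fixed order in $(\varepsilon,R)$ are $O(\omega_l)$. Expanding $e^{\nu_l}$ through order $\varepsilon^{2r+1}$ and using (4), we find

$$
\rho_l(\vartheta R)=\bar\rho_l+p^{-r}(\mathcal D-\mathcal E)[P_{2r,l}]+O(\omega_lp^{-r-1}).
$$

Here $P_{m,l}$ is formed as in (3) from $H_l$ and the higher derivatives of $\Phi_\vartheta$ at $\hat b_l$. The term $\bar\rho_l=\sum_{i\le r}p^{-i}\mathcal E[P_{2i,l}]=1+O(\omega_l/p)$ does not depend on $R$.

Replacing $\Phi_\vartheta$ by $\Phi_{\theta^0}$ and dropping $I/p$ turns $(\mathcal D-\mathcal E)[P_{2r,l}]$ into $\Delta(\mu_p,\hat b_l,R)$, with error $O\{\omega_l(\delta+1/p)\}$. Taking logarithms and summing,

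$$
\frac{p^r}{n}\tilde\ell(\vartheta R)=\text{const}+Q_n(R)+O(\delta+p^{-1}),\qquad Q_n(R)=\frac1n\sum_l\Delta(\mu_p,\hat b_l,R). \tag{9}
$$

The constant does not depend on $R$. The remainder bound is uniform in $R$, and also holds for the first derivatives in $R$.

Each derivative of $\Delta(\mu_p,b,R)$ in $(b,R)$ is bounded by $e^{c(1+|b|)}$, and the same holds with $\mu$ in place of $\mu_p$. We may thus replace $\hat b_l$ by $b_l$ in $Q_n$, with error $o(1)$. Every derivative of $\Phi_{\mu_p}$ converges pointwise to that of $\Phi_\mu$. Dominated convergence and the uniform law of large numbers now give

$$
Q_n\to Q\quad\text{in probability, in the } C^2 \text{ norm on the orthogonal group}. \tag{10}
$$

This proves the first assertion. The second follows because $Q$ is continuous on a compact set and $\hat R$ maximizes $R\mapsto\tilde\ell(\hat\theta\hat R^TR)$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 2

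### C.1 Factorization under simple structure

Under (A3), $\Phi_\mu$ is a sum of functions of the separate coordinates of $\xi=Wb$. In particular $H=W^TDW$, where $D=\operatorname{diag}\{h_k(\xi_k)\}$. The matrix

$$
V=V(b,R)=D^{1/2}WF
$$

is orthogonal, because $F^THF=I$.

Every nonsingular matrix is uniquely the product of an orthogonal matrix and a lower triangular matrix with positive diagonal. We call the former its *orthogonal factor*. Then $V$ is the orthogonal factor of $D^{1/2}WR$, and $R$ is that of $W^{-1}D^{-1/2}V$. So $R\mapsto V$ is a diffeomorphism. Moreover, for every $b$, $V$ is a signed permutation matrix if and only if $R\in\mathcal S$.

Define the following functions of $\xi_k$:

$$
t_k=\frac{h_k'}{h_k^{3/2}},\qquad u_k=\frac{h_k''}{h_k^2},\qquad \lambda_k=\frac{5t_k^2}{24}-\frac{u_k}{8}=\frac3{16}h_k^{-1/3}\big(h_k^{-2/3}\big)''. \tag{11}
$$

The quantity $\lambda_k$ is the classical first correction to a univariate Laplace approximation. The same combination of derivatives appears in Schaaf's (1985) criterion for the monotonicity of periods. The series (3) becomes

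$$
\prod_kX_k\{(Vz)_k\},\qquad X_k(x)=\exp\Big(-\frac{\varepsilon t_kx^3}{6}-\frac{\varepsilon^2u_kx^4}{24}-\cdots\Big). \tag{12}
$$

In particular,

$$
P_2=\frac1{72}\Big\{\sum_it_i(Vz)_i^3\Big\}^2-\frac1{24}\sum_iu_i(Vz)_i^4,\qquad \mathcal E[P_2]=\sum_i\lambda_i .
$$

### C.2 Proof of Theorem 2

Here $r=1$, and $\mathcal G$ is exact up to degree seven. Hence

$$
\Delta=\frac5{24}\sum_k\Big(\sum_it_iV_{ik}^3\Big)^2-\frac18\sum_{i,k}u_iV_{ik}^4-\sum_i\lambda_i. \tag{13}
$$

We bound this in the way contrast functions are bounded in independent component analysis (Comon, 1994). Since $\sum_iV_{ik}^2=1$, the Cauchy–Schwarz inequality gives $(\sum_it_iV_{ik}^3)^2\le\sum_it_i^2V_{ik}^4$. Therefore

$$
\Delta\le-\sum_{i,k}\lambda_iV_{ik}^2(1-V_{ik}^2), \tag{14}
$$

and $\Delta=0$ when $V$ is a signed permutation matrix.

Convexity and (11) give $\lambda_i\ge0$. The function $h_i^{-2/3}$ tends to infinity at both ends of the line, so it is not affine. By analyticity, $\lambda_i>0$ almost surely. Thus $Q=0$ on $\mathcal S$ and $Q<0$ elsewhere.

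Near a signed permutation matrix $\Pi$, the right side of (14) is at most $-c^{-1}(\min_i\lambda_i)|V-\Pi|^2$. Since $R\mapsto V$ is a diffeomorphism, the Hessian of $\Delta$ at each $R_0\in\mathcal S$ is negative definite for almost every $b$. The Hessian of $Q$ at $R_0$ is therefore negative definite.

Formula (13) also holds for $\mu_p$, whose information functions need not satisfy the convexity condition. Near $\Pi$, the entries of $V$ are either $\pm1+O(|V-\Pi|^2)$ or $O(|V-\Pi|)$, and only their third and fourth powers occur in (13). Hence $\nabla Q_n(R_0)=0$ exactly.

By Theorem 1 and (10), with probability tending to one, $\hat R$ lies in a small coordinate ball around some $R_0\in\mathcal S$ on which $\nabla^2Q_n\preceq-c^{-1}I$. Since $\hat R$ is a critical point of $R\mapsto\tilde\ell(\hat\theta\hat R^TR)$, expansion (9) gives

$$
|\hat R-R_0|\le c|\nabla Q_n(\hat R)|\le c(\delta+p^{-1}).
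$$

Finally, $d(\hat\theta,\theta^0R_0)\le\delta+B|\hat R-R_0|$. ∎

### C.3 Proof of Proposition 2

Define $t,u,\lambda$ from $h$ as in (11), and choose $x_0$ with $\lambda(x_0)<0$. The test has $W=I$ and $h_k(x)=c_q\sigma^2h(x_0+\sigma x)$, where $c_q>0$ accounts for the share of each subscale. Thus $t_k^2,u_k,\lambda_k$ equal $c_q^{-1}$ times $t^2,u,\lambda$, evaluated at $x_0+\sigma\xi_k$.

As $\sigma\to0$, the matrix $D/\sigma^2$ tends to a multiple of $I$, so $V\to R$. Take for $R$ the orthogonal discrete cosine matrix. It has $R_{ik}^2\le2/q$, and hence $\sum R_{ik}^4\le2$. For $\sigma\le1$, expression (13) is bounded by $e^{c(1+|b|)}$. Dominated convergence gives

$$
\lim_{\sigma\to0}c_qQ(R)\ge-|u(x_0)|/4-q\lambda(x_0).
$$

This is positive for large $q$. Since $Q=0$ on $\mathcal S$, no element of $\mathcal S$ maximizes $Q$ when $\sigma$ is small. ∎

## Appendix D: Proof of Theorem 3

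Fix $R_0\in\mathcal S$. After relabeling and reflecting the factors, we may assume that $WR_0=\operatorname{chol}(\Psi)$. For a strictly upper triangular matrix $N$, let $R(N)$ be the orthogonal factor of $W^{-1}(I+N)$, so that $R(0)=R_0$. The corresponding $V$ is the orthogonal factor of $I+\tilde N$, where $\tilde N=D^{1/2}ND^{-1/2}$. Thus

$$
V=I+\tilde N-\tilde N^T+O(|N|^2), \tag{15}
$$

and $V$ is block diagonal whenever $N$ is.

Let $\Gamma(\xi)$ be a Taylor coefficient of $\Delta$ at $N=0$. It is analytic in $\xi$ and grows at most exponentially. The derivative bounds of Appendix B allow differentiation under the expectation. With $\phi_\Psi$ the $N(0,\Psi)$ density, the corresponding coefficient of $Q$ is

$$
E\,\Gamma(\xi+\tau)=e^{-\tau^T\Psi^{-1}\tau/2}\int\Gamma(x)\,e^{x^T\Psi^{-1}\tau}\phi_\Psi(x)\,dx. \tag{16}
$$

This is analytic in $\tau$. If $\Gamma\not\equiv0$, it is not identically zero, by uniqueness of Laplace transforms. Its zeros then form a closed null set. Since $\mathcal S$ is finite, it is enough to find a coefficient with $\Gamma\not\equiv0$ whose nonvanishing excludes a local maximum at $R_0$. We will use that a product of nonzero analytic functions is nonzero, and that $t_k\not\equiv0$.

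### D.1 The case $n_q\le3r$

Here $n_q\in\{3r-2,3r-1,3r\}$, and $r\ge2$ because $n_q\ge5$. Let only $N_{12}$ be nonzero. Then $V$ is the plane rotation

$$
(Vz)_1=z_1\cos\varphi+z_2\sin\varphi,\qquad (Vz)_2=z_2\cos\varphi-z_1\sin\varphi,\qquad \tan\varphi=N_{12}\sqrt{h_1/h_2}.
$$

In (12), an even monomial takes an even power of $\varepsilon$ from the block $\{1,2\}$ and from each remaining variable. An even monomial of $P_{2r}$ therefore contains at most $r+1$ variables. Either $s=q$ or $s\ge3(r-1)\ge r+1$, so $\mathcal D[P_{2r}]=\mathcal G[P_{2r}]$.

*Suppose that $n_q=3r$.* The only monomials of $P_{2r}$ that $\mathcal G$ integrates incorrectly are the $z_k^{6r}$. By (1),

$$
\Delta=-c_r\sum_k\Big(\sum_it_iV_{ik}^3\Big)^{2r},\qquad c_r=\frac{(3r)!}{6^{2r}(2r)!}. \tag{17}
$$

This equals its value at $\varphi=0$ plus $3rc_r(t_1^{2r}+t_2^{2r})\varphi^2+O(\varphi^3)$. So, for every $\tau$, $Q$ has a strict local minimum at $R_0$ along the curve.

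If $s=q$, formula (17) holds for every orthogonal $V$. Jensen's inequality with the weights $V_{ik}^2$ gives

$$
\sum_k\Big(\sum_it_iV_{ik}^3\Big)^{2r}\le\sum_{i,k}t_i^{2r}V_{ik}^{2r+2}\le\sum_it_i^{2r}.
$$

The $t_i$ are almost surely nonzero, and then equality holds throughout exactly at signed permutation matrices. This proves the last assertion of the theorem.

*Suppose that $n_q\in\{3r-2,3r-1\}$.* Differentiating (12) at $\varphi=0$ and applying $\mathcal G$ gives

$$
\big(\mathcal G[X_1']\,Y_2-Y_1\,\mathcal G[X_2']\big)\prod_{k\ge3}\mathcal G[X_k],\qquad Y_k=\mathcal G[zX_k-X_k']. \tag{18}
$$

We have $\mathcal G[X_k']=-\varepsilon t_k/2+O(\varepsilon^2)$. The functional $X\mapsto\mathcal G[zX-X']$ vanishes on polynomials of degree below $2n_q-1$, by Gaussian integration by parts. By (1), it equals $-n_q!$ on $z^{2n_q-1}$. Since $2n_q-1\ge6r-5$, the series $Y_k$ has no term of order below $\varepsilon^{2r-1}$.

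The coefficient of $\varepsilon^{2r-1}$ in $X_k$ is

$$
\frac{(-t_k/6)^{2r-1}}{(2r-1)!}z^{6r-3}-\frac{(-t_k/6)^{2r-3}u_k}{24\,(2r-3)!}z^{6r-5}+\text{terms of lower degree}.
$$

Hence $Y_k=\varepsilon^{2r-1}t_k\chi_k+O(\varepsilon^{2r})$, where, for real constants $C_1,C_2$,

- $\chi_k=C_1t_k^{2r-2}$ with $C_1\ne0$, if $n_q=3r-1$;
- $\chi_k=t_k^{2r-4}(C_1t_k^2+C_2u_k)$ with $C_2\ne0$, if $n_q=3r-2$. In this case $r\ge3$.

Taking the coefficient of $\varepsilon^{2r}$ in (18), we obtain

$$
\frac{\partial\Delta}{\partial N_{12}}\Big|_{N=0}=\frac12\sqrt{h_1/h_2}\;t_1t_2(\chi_1-\chi_2).
$$

The function $\chi_1$ vanishes at a maximizer of $h_1$. It is not identically zero. This is clear in the first case. In the second, $\chi_1\equiv0$ would give $C_2h_1h_1''+C_1h_1'^2=0$, and a positive solution of this equation with a critical point is constant, by uniqueness.

So $\chi_1$ is not constant, and $\chi_1(\xi_1)-\chi_2(\xi_2)\not\equiv0$. By (16), for $\tau$ outside a closed null set, $R_0$ is not a critical point of $Q$.

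### D.2 The case $n_q>3r$

Here $s<q$, and $s+1=3(r-1)+v$ with $v\in\{1,2,3\}$. The rule $\mathcal G$ is exact on every monomial of $P_{2r}$. So $-\Delta$ is the Gaussian mean of the terms of $P_{2r}$ that contain more than $s$ variables.

Divide the coordinates into $r-1$ consecutive triples, one block of size $v$, and singletons. Take $N$ block diagonal. Since $s\ge2$, at least one block is a triple.

An even monomial of $P_{2r}$ takes an even power of $\varepsilon$ from each block, so it involves at most $r$ blocks. To contain $s+1$ variables, it must involve $r$ blocks of the largest possible sizes, each at order $\varepsilon^2$ and with all its variables. For a block $\mathcal B$, let $\zeta_{\mathcal B}$ be the Gaussian mean of those terms of the block's own polynomial $P_2$ that contain all its variables. Then

$$
\Delta=-\prod_{\mathcal B}\zeta_{\mathcal B}, \tag{19}
$$

where the product runs over the first $r$ blocks. When $v=1$, the last factor is replaced by the sum of $\lambda_k$ over all singletons.

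For a pair, labeled $\{1,2\}$, formula (13) gives

$$
\zeta_{\mathcal B}=\tfrac18\{(5t_1^2-2u_1)+(5t_2^2-2u_2)\}\,\tilde N_{12}^2+O(|N|^3).
$$

For a triple, labeled $\{1,2,3\}$, set $N_{12}=0$. Then $\zeta_{\mathcal B}$ is the coefficient of $z_1^2z_2^2z_3^2$ in $\frac1{72}\{\sum_{i\le3}t_i(Vz)_i^3\}^2$. By (15), the sum in braces equals

$$
\sum_{i\le3}t_iz_i^3+3\tilde N_{13}(t_1z_1^2z_3-t_3z_1z_3^2)+3\tilde N_{23}(t_2z_2^2z_3-t_3z_2z_3^2)+O(|N|^2).
$$

The pure cubes cannot contribute to that coefficient. Therefore

$$
\zeta_{\mathcal B}=\tfrac14t_1t_2\,\tilde N_{13}\tilde N_{23}+O(|N|^3).
$$

None of the leading coefficients vanishes identically. Indeed, $\lambda_k$ has the sign of $(h_k^{-2/3})''$, and $5t_k^2-2u_k$ has the sign of $(h_k^{-3/2})''$. Each is positive somewhere, because these powers of $h_k$ tend to infinity at both ends of the line. Sums of such functions of separate variables are also positive somewhere.

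The lowest order term of (19) is thus a single monomial in the free entries of $N$, with coefficient $\Gamma\not\equiv0$. The entry $N_{13}$ of the first triple appears in it to the first power. By (16), for $\tau$ outside a closed null set, $Q\{R(N)\}$ is a nonzero multiple of this monomial plus terms of higher total degree.

Let $N\to0$ along a ray on which all free entries are nonzero, with the sign of $N_{13}$ chosen to make the leading term positive. Then $Q\{R(N)\}>0=Q(R_0)$ for small $N\ne0$, so $R_0$ is not a local maximizer. ∎
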